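# Worst-Case Robustness and Settling Time of Relatively Stable Closed-Loop SISO Dead-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what relative stability guarantees for a closed-loop single-input-single-output (SISO) dead-time system. Suppose that the plant is proper and rational of order at most $n$, the delay is $h>0$, and all characteristic roots lie to the left of $\Re(s)=\sigma_0<0$. Without delay, the root location bounds neither the closed-loop peak gain nor the settling time. With delay it bounds both, independently of the plant coefficients. The supremum of the complementary sensitivity peak is exactly $K_{n+1/2}(|\sigma_0|h/2)/(\pi I_{n+1/2}(|\sigma_0|h/2))$, a ratio of modified Bessel functions, and bi-proper Padé plants approach it. For a fixed absolute tolerance, the worst-case settling time is asymptotic to $(2n+1)|\sigma_0|^{-1}\ln\big(n/(|\sigma_0|h)\big)$ as $n/(|\sigma_0|h)\to\infty$, uniformly in $n\ge1$.

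## 1. Introduction

Specifications for time-delay systems are often stated in terms of characteristic roots (Michiels and Niculescu 2014). A system is *relatively stable* if all its roots lie to the left of a given line $\Re(s)=\sigma_0<0$. Gumussoy (2012) computes all delays for which a closed-loop SISO dead-time system has this property. Gumussoy, Bouzidi and Quadrat (2026) extend the crossing analysis to retarded systems with commensurate delays.

Both papers motivate the problem by robustness and settling time. The first uses the dominant pole approximation to give $4/|\sigma_0|$ as an upper bound on the settling time. We ask how much can be deduced rigorously from the outcome of such an analysis.

For delay-free loops no bound can be deduced, since fixed poles are compatible with arbitrarily large transients. Related peaking effects are well known (Sussmann and Kokotović 1991). For time-delay systems, exponential estimates such as those of Mondié and Kharitonov (2005) contain constants computed from the system coefficients. Sensitivity integrals bound the peak gain from below (Freudenberg and Looze 1987), and the smallest settling time has been studied for particular structures such as PI control of a pure delay (Gulgonul 2026). The idea that stability alone can force an *upper* bound goes back to the omitted value theorems of Schottky and Landau. Theorems of this kind are applied to finite-dimensional feedback by Blondel (1994). We know of no earlier sharp bound for dead-time loops in terms of the order, the delay and the boundary only.

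We prove two results for proper plants of order at most $n$ and a positive delay.

The first is the exact worst-case peak of the complementary sensitivity, for every $n$, $h$ and $\sigma_0$. Its reciprocal is the largest multiplicative uncertainty that relative stability is guaranteed to tolerate. The worst case is the loop with a root of the maximal multiplicity $2n+1$. This loop, the dominance of its multiple root and its relation to Padé approximation are known from partial pole placement (Boussaada, Mazanti and Niculescu 2022a,b). Our contribution is that no other loop is worse.

The second is the worst-case settling time for large $n/(|\sigma_0|h)$, including its leading constant. The factor $4$ has to be replaced by $(2n+1)\ln\big(n/(|\sigma_0|h)\big)$. Integral action can lower $2n+1$ at most to $2n-1$.

The proof adapts Weyl's nested discs, in the form familiar from de Branges (1968), and a Riccati comparison of Hille–Wintner type (Swanson 1968). Other borrowed ideas are credited where they are used.

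Section 2 states the two problems. Section 3 reduces them to loops whose roots all lie on the boundary and bounds these loops. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes.

**Notation:**

- $j$ : the imaginary unit,
- $f^\#(z)$ : the function $\overline{f(-\bar z)}$, which equals $\overline{f(z)}$ on the imaginary axis,
- $\|f\|_\infty$ : the supremum of $|f(s)|$ over $\Re(s)\ge0$,
- $\|\mathcal H\|_1$ : the sum of the singular values of an operator $\mathcal H$,
- $I_\nu,K_\nu$ : the modified Bessel functions,
- $\mathbb D$ : the open unit disc.

## 2. Problem Formulation

Let $G$ be a real proper rational plant and $h>0$. The closed-loop system and its *complementary sensitivity* are

$$G_{cl}(s)=(1+G(s)e^{-hs})^{-1},\qquad T(s)=1-G_{cl}(s).$$

Given $\sigma_0<0$, let $\mathcal G_n(h,\sigma_0)$ be the set of plants of order at most $n$ for which $1+G(s)e^{-hs}$ has no zero in $\Re(s)\ge\sigma_0$. We put

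$$\mu:=|\sigma_0|h .$$

Let $y$ be the right-continuous unit step response of $T$, and let $y_e(t)=y(t)-T(0)$. The *settling time* for the absolute tolerance $\varepsilon$ is

$$t_\varepsilon(G):=\inf\{\tau\ge0:\ |y_e(t)|\le\varepsilon\ \text{for all }t\ge\tau\}.$$

The step response of $G_{cl}$ has the same settling time.

Our two problems are:

1. Find the supremum of $\|T\|_\infty$ over $\mathcal G_n(h,\sigma_0)$.
2. Find the size of the supremum of $t_\varepsilon(G)$ over $\mathcal G_n(h,\sigma_0)$.

For $h=0$ both suprema are infinite already when $n=1$. Indeed, $G(s)=k_G/(s-2\sigma_0-k_G)$ gives $T(s)=k_G/(s-2\sigma_0)$ for every gain $k_G$.

For $h>0$ the answers involve the decreasing function

$$M_n(x):=\frac{K_{n+1/2}(x/2)}{\pi I_{n+1/2}(x/2)}=\frac1\pi\int_{x/2}^\infty\frac{d\xi}{\xi\, I_{n+1/2}(\xi)^2}=\frac{\int_1^\infty t^n(t-1)^ne^{-xt}dt}{\int_0^1t^n(1-t)^ne^{-xt}dt},\qquad x>0.\tag{1}$$

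The equalities follow from the Wronskian identity $K_\nu I_\nu'-K_\nu'I_\nu=1/\xi$ and the standard integral representations of $I_\nu$ and $K_\nu$ (Olver et al. 2010, §10.28 and §10.32).

The substitution $z=h(s-\sigma_0)$ gives

$$G(s)e^{-hs}=R(z)e^{-z},\qquad R(z)=e^{\mu}G(\sigma_0+z/h),\qquad T(s)=T_R(z):=\frac{R(z)e^{-z}}{1+R(z)e^{-z}}.\tag{2}$$

The relative stability boundary becomes $\Re(z)=0$, and the line $\Re(s)=0$ becomes $\Re(z)=\mu$.

## 3. Loops with All Roots on the Relative Stability Boundary

We call a rational function $R$ of order at most $n$, possibly with complex coefficients, *critical* if $|R(j\omega)|=1$ for all real $\omega$ and all zeros of $1+R(z)e^{-z}$ are simple and imaginary. Section 3.1 shows that critical plants control all the others. Sections 3.2 and 3.3 bound $T_R$ for critical $R$.

### 3.1 Reduction to Critical Plants

**Lemma 1.** *Let $R=N/D$ be proper of order at most $n$, with $N$ and $D$ coprime. Assume that $|R(\infty)|<1$ and that $1+R(z)e^{-z}$ has no zero in $\Re(z)\ge0$. Define*

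$$R_\lambda=\frac{N+\lambda D^\#}{D+\lambda N^\#},\qquad|\lambda|\le1 .$$

*Then $D+\lambda N^\#$ has the same degree as $D$. For each $z$ with $\Re(z)>0$, the value $T_{R_\lambda}(z)$ is analytic in $\lambda$ on the closed unit disc. For $|\lambda|=1$, the function $R_\lambda$ is critical.*

*Proof.* The first assertion follows from $|R(\infty)|<1$. Put

$$f=D+Ne^{-z},\qquad \tilde f=e^{-z}f^\#=N^\#+D^\#e^{-z},\qquad B=\tilde f/f .$$

In $\Re(z)\ge0$ the function $f$ has no zero, and $|f/D|$ is bounded away from zero for large $|z|$. So $B$ is analytic and bounded there. Moreover, $|B|=1$ on the imaginary axis, and $|B(x)|\to|R(\infty)|<1$ as $x\to+\infty$. By the maximum principle, $|B|<1$ in $\Re(z)>0$. It follows that $B'\ne0$ on the axis, because near a zero of $B'$ on the axis $|B|$ would exceed $1$ on both sides.

For $|\lambda|\le1$, the function $f_\lambda=f(1+\lambda B)$ has no zero in $\Re(z)>0$, and

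$$1+R_\lambda e^{-z}=\frac{f_\lambda}{D+\lambda N^\#},\qquad T_{R_\lambda}=\frac{(N+\lambda D^\#)e^{-z}}{f_\lambda}.$$

This proves analyticity in $\lambda$.

If $|\lambda|=1$, then $N+\lambda D^\#=\lambda(D+\lambda N^\#)^\#$, so $|R_\lambda(j\omega)|=1$. Also $e^{-z}f_\lambda^\#=\bar\lambda f_\lambda$. The zeros of $f_\lambda$ are therefore symmetric about the imaginary axis, and hence lie on it. They are simple since $B'\neq0$ there. ∎

**Lemma 2.** *If $R$ is critical, the residues of $S=(1+Re^{-z})^{-1}$ are real, and at most $n$ of them are negative.*

*Proof.* We have

$$R(z)=d\prod_i\frac{z+\bar p_i}{z-p_i},\qquad|d|=1,\tag{3}$$

with $n_+$ poles in the open right half-plane and $n_-$ in the open left half-plane. Write $R(j\omega)e^{-j\omega}=e^{-j\psi(\omega)}$ with $\psi$ real and smooth. The poles of $S$ occur where $\psi$ is an odd multiple of $\pi$, and the residue there is $1/\psi'$.

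Choose $\Omega_1<0<\Omega_2$ of large modulus with $de^{-j\Omega_1}=de^{-j\Omega_2}=1$, and let $\Omega_2-\Omega_1=2\pi m$. On the boundary of the rectangle $|\Re(z)|\le\Omega_2$, $\Omega_1\le\Im(z)\le\Omega_2$, we have $|1+de^{-z}|\ge|e^{-z}|/2$ and $|R-d|<1/2$. By Rouché's theorem, $1+Re^{-z}$ has $m+n_++n_-$ zeros inside. They are all simple and imaginary. So this is the total number of upward and downward crossings of odd multiples of $\pi$ by $\psi$ on $[\Omega_1,\Omega_2]$.

By (3), $\psi(\Omega_2)-\psi(\Omega_1)=2\pi(m+n_--n_+)+o(1)$, and both end values are close to multiples of $2\pi$. The upward crossings therefore outnumber the downward ones by $m+n_--n_+$. Exactly $n_+$ crossings are downward. ∎

In the terminology of Gumussoy (2012), the roots with negative residue are those with crossing direction $-1$.

### 3.2 A Disc Containing the Closed-Loop Value

Fix a critical $R$ and $x>0$. Let $V$ be the complex span of the functions $e^{j\omega_it}$, where $j\omega_i$ runs over the roots with negative residue. By Lemma 2, $\dim V\le n$.

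For $a>0$, let $r(t)$ be $e^{xt}$ minus its orthogonal projection onto $V$ in $L^2(-a,a)$. Let $v$ be the unique solution of $v'+xv=r$ in $V+\mathbb Ce^{xt}$. Define

$$E=\int_{-a}^a|r|^2dt>0,\qquad c(a)=-\frac{e^{-xa}\,\overline{v(-a)}}{E},\qquad\rho(a)=\frac1{2xE}.$$

All these objects depend smoothly on $a$.

**Lemma 3.** *We have $|c(a)|\le\rho(a)$ for all $a>0$, and $|T_R(x)-c(\tfrac12)|\le\rho(\tfrac12)$.*

*Proof.* Let $U(z)=\int_{-a}^a\overline{r(t)}e^{zt}dt$. Then $U(j\omega_i)=0$ and $U(x)=E$. Put

$$C=\frac1{2\pi}\int_{\mathbb R}\frac{x+j\omega}{x-j\omega}\,U(j\omega)^2d\omega .$$

By Plancherel's theorem, $|C|\le E$. The solution of $w'+xw=r$ with $w(-a)=0$ is $w(t)=v(t)-v(-a)e^{-x(t+a)}$. Since $\frac{x-j\omega}{x+j\omega}=\frac{2x}{x+j\omega}-1$, the convolution theorem gives

$$\bar C=\int_{-a}^ar(-t)\,\big(2xw(t)-r(t)\big)\,dt .$$

Now $2xv-r\in V$, and $\int_{-a}^a r(-t)p(t)dt=0$ for $p\in V$. Hence $\bar C=-2xe^{-xa}v(-a)E$, that is, $C=2xE^2c$. This proves $|c|\le\rho$.

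Let $a=\frac12$ and $|\lambda|=1$, and define

$$g(z)=(x+z)U(z)+\lambda(x-z)U^\#(z),\qquad\Gamma(z)=\frac{\bar\lambda\, g(z)^2}{x^2-z^2}.$$

Since $g^\#=\bar\lambda g$, we have $\Gamma^\#=\Gamma$ and $\Gamma\ge0$ on the imaginary axis. The function $\Gamma$ vanishes at every root with negative residue. Integration by parts in $U$ gives $\Gamma(z)=O(|z|^{-2}e^{|\Re(z)|})$ for large $|z|$.

Apply the residue theorem to $\Gamma S$ in the strip $|\Re(z)|\le x/2$. We cut the strip along the lines $\Im(z)=\Omega_1,\Omega_2$ of Lemma 2, on which $|S|\le1$. All residues are non-negative, so in the limit

$$0\le\frac1{2\pi j}\int_{\Re(z)=x/2}\Gamma S\,dz-\frac1{2\pi j}\int_{\Re(z)=-x/2}\Gamma S\,dz .$$

Use $S=1-T_R$ on the right line. On the left line use $S=T_R^\#$, which follows from $RR^\#=1$. We obtain

$$2\Re(J)\le\frac1{2\pi}\int_{\mathbb R}\Gamma(j\omega)d\omega=2E+2\Re(\bar\lambda C),\qquad J:=\frac1{2\pi j}\int_{\Re(z)=x/2}\Gamma T_R\,dz .$$

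In $\Re(z)\ge x/2$ the function $T_R$ is analytic and $O(e^{-\Re(z)})$. Closing the contour to the right and using $g(x)=2xE$ gives $J=2xE^2\bar\lambda T_R(x)$. Thus $\Re\big(\bar\lambda(T_R(x)-c)\big)\le\rho$ for every $|\lambda|=1$. ∎

Next we follow the disc as $a$ increases. A dot denotes the total derivative of a scalar with respect to $a$. Put $r_\pm=r(\pm a)$, and let $k_\pm\in V$ satisfy $\int_{-a}^ap\,\overline{k_\pm}\,dt=p(\pm a)$ for all $p\in V$. The map $p\mapsto\tilde p$, where $\tilde p(t)=\overline{p(-t)}$, preserves $V$ and interchanges $k_+$ and $k_-$. We set

$$Q=k_+(a)=k_-(-a),\qquad\kappa=k_-(a)=\overline{k_+(-a)},\qquad u=|r_+|-|r_-| .$$

**Lemma 4.** *The function $u$ is positive, and*

$$\dot r_+=xr_+-2\kappa r_-,\qquad\dot r_-=-xr_--2\bar\kappa r_+,\qquad\dot Q=-2|\kappa|^2,\tag{4}$$

$$|T_R(x)|\le\int_{1/2}^\infty\frac{2x}{u(a)^2}\,da .\tag{5}$$

*Proof.* Both $\partial_ar$ and $r'-xr$ belong to $V$. Start from $\int_{-a}^ar\bar p\,dt=0$ for $p\in V$. Differentiation in $a$, integration by parts and reflection give, in turn,

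$$\partial_ar=-r_+k_+-r_-k_-,\qquad r'-xr=r_+k_+-r_-k_-,\qquad\tilde r'+x\tilde r=\bar r_-k_+-\bar r_+k_-.\tag{6}$$

Evaluating the first two identities at $\pm a$ gives the equations for $r_\pm$. Taking their inner products with $r$ gives

$$\dot E=|r_+|^2+|r_-|^2,\qquad2xE=|r_+|^2-|r_-|^2 .\tag{7}$$

Hence $u>0$ and $\dot E\ge2xE$. So $\rho$ and $c$ tend to zero as $a\to\infty$.

Let $\mathbf e(t)$ be the column with entries $e^{j\omega_it}$, and let $\mathbf G=\int_0^{2a}\mathbf e\mathbf e^*dt$. Since $V$ is translation invariant, $Q=\mathbf e(0)^*\mathbf G^{-1}\mathbf e(0)$ and $|\kappa|=|\mathbf e(0)^*\mathbf G^{-1}\mathbf e(2a)|$. Differentiation gives $\dot Q=-2|\kappa|^2$.

Put $\alpha_1=-\dot E/(2xE)$ and $\alpha_2=r_+r_-/(xE)$. By (7),

$$\alpha_1r_++\alpha_2\bar r_-=-r_+,\qquad\alpha_1r_-+\alpha_2\bar r_+=r_- .$$

So (6) gives $\partial_ar=\alpha_1(r'-xr)+\alpha_2(\tilde r'+x\tilde r)$. Inverting $d/dt+x$ on $V$, we get

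$$\partial_av=\alpha_1(r-2xv)+\alpha_2(\tilde r-e^{-xt}).$$

For $\gamma=e^{-xa}v(-a)$ it follows that

$$\dot\gamma=e^{-xa}\big(-r_-+(\partial_av)(-a)\big)=\gamma\dot E/E-\alpha_2 .$$

Since $\bar c=-\gamma/E$, we have $|\dot c|=|\alpha_2|/E$. By (7),

$$|\dot c|-\dot\rho=\frac{(|r_+|+|r_-|)^2}{2xE^2}=\frac{2x}{u^2}.$$

Integrating over $[\frac12,\infty)$ bounds $|c(\frac12)|+\rho(\frac12)$, and (5) follows from Lemma 3. ∎

### 3.3 Comparison with a Bessel Function

To bound $u$ from below, we need an endpoint inequality for exponential sums. Such inequalities, due to Kós, Denisov and Erdélyi, are collected in Erdélyi (2016). Their constants are too large for an exact result, so we prove the form that we need. The proof integrates over the Schur stability region in reflection coefficients. This change of variables is known from Fam (1989) and, in random matrix theory, from Killip and Kozhan (2017).

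**Lemma 5.** *For every $a>0$, we have $Q+|\kappa|\le n(n+1)/(2a)$.*

*Proof.* We may assume that $\dim V=n\ge1$. Let $\mathcal S_m$ be the set of complex monic polynomials of degree $m$ with all zeros in $\mathbb D$, equipped with Lebesgue measure on the coefficients. For distinct points $\zeta_1,\dots,\zeta_n$ on the unit circle, put

$$Z_m=\int_{\mathcal S_m}\prod_{i=1}^n|P(\zeta_i)|^2dP,\qquad\mathcal D_m=\det\Big[\sum_{k=0}^{m+n-1}(k+1)\zeta_i^k\bar\zeta_l^{\,k}\Big]_{i,l=1}^n .$$

Let $W$ denote the Vandermonde determinant. The map from zeros to coefficients is $m!$-to-one almost everywhere, with real Jacobian $|W|^2$. Hence

$$|W(\zeta)|^2Z_m=\frac1{m!}\int_{\mathbb D^m}|W(\zeta_1,\dots,\zeta_n,z_1,\dots,z_m)|^2dz=\frac{\pi^m}{(m+n)!}\,\mathcal D_m .\tag{8}$$

For the second equality, expand $W$ along the rows containing the $\zeta_i$. The monomials $z^k$ are orthogonal on $\mathbb D$ with squared norms $\pi/(k+1)$, and the Cauchy–Binet formula sums the remaining terms.

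By the Schur–Cohn test, $(\alpha,P)\mapsto zP+\alpha z^m\overline{P(1/\bar z)}$ is a bijection from $\mathbb D\times\mathcal S_m$ onto $\mathcal S_{m+1}$. If $P=z^m+\sum_{k<m} p_kz^k$, the new coefficients are $\alpha$ and $p_k+\alpha\bar p_{m-1-k}$. So the real Jacobian is $(1-|\alpha|^2)^m$. At $\zeta_i$ the new polynomial has modulus $|P(\zeta_i)||1+\alpha b_i|$, where $|b_i|=1$ and $b_i$ does not depend on $\alpha$. Hölder's inequality and rotation invariance give

$$\frac{Z_{m+1}}{Z_m}\le\int_{\mathbb D}|1+\alpha|^{2n}(1-|\alpha|^2)^md\alpha=\pi\sum_{k=0}^n\binom nk^2\frac{k!\,m!}{(k+m+1)!}.$$

By (8), $\mathcal D_{m+1}/\mathcal D_m\le1+n(n+1)/m+O(m^{-2})$, uniformly in the $\zeta_i$.

Take $\ell>1$ and $\zeta_i=e^{j\omega_i/m_0}$. Multiply these inequalities for $m_0\le m<\ell m_0$, and let $m_0\to\infty$. After division by $m_0^2$, the entries of the determinants are Riemann sums. Therefore

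$$\det\mathbf G_1(\ell)\le\ell^{n(n+1)}\det\mathbf G_1(1),\qquad\mathbf G_1(\ell):=\int_0^\ell t\,\mathbf e\mathbf e^*dt .$$

Differentiating at $\ell=1$ gives $\mathbf e(1)^*\mathbf G_1(1)^{-1}\mathbf e(1)\le n(n+1)$. Equivalently, $|p(1)|^2\le n(n+1)\int_0^1t|p|^2dt$ for $p\in V$.

This holds for any $n$ real frequencies. Adding the same inequality for $p(1-t)$ and rescaling, we obtain

$$|p(a)|^2+|p(-a)|^2\le\frac{n(n+1)}{2a}\int_{-a}^a|p|^2dt,\qquad p\in V.$$

The best constant in this inequality is the largest eigenvalue of the Gram matrix of $k_+$ and $k_-$, which is $Q+|\kappa|$. ∎

**Lemma 6.** *For every $a>0$, we have $u(a)\ge u_0(a):=\sqrt{2\pi xa}\,I_{n+1/2}(xa)$.*

*Proof.* Let $q=-2\Re(\kappa r_-\bar r_+)/|r_+r_-|$ where $r_-\ne0$, and $q=0$ elsewhere. Then $|q|\le2|\kappa|$. The functions $|r_\pm|$ are locally Lipschitz, and by (4), almost everywhere,

$$\tfrac{d}{da}|r_+|=x|r_+|+q|r_-|,\qquad\tfrac d{da}|r_-|=-x|r_-|+q|r_+| .$$

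For $\eta=\dot u/u-x$ and $b=2x|r_-|/u$, these equations give

$$\eta=b-q,\qquad\dot b=q^2-\eta^2-2x\eta .$$

The projection of $e^{xt}$ onto $V$ has modulus at most $e^{xa}\sqrt{Q/(2x)}$ at $\pm a$, and $Q\to0$ by Lemma 5. Thus $ue^{-xa}\to1$ and $b\to0$ as $a\to\infty$. In particular, the improper integral $\int_a^\infty\eta$ converges. By (4), $\int_a^\infty q^2\le2Q$. Integrating $\dot b$ and using Lemma 5, we get for almost every $a$

$$\int_a^\infty(\eta^2+2x\eta)-\eta(a)=q(a)+\int_a^\infty q^2\le\frac{n(n+1)}a .\tag{9}$$

The function $u_0$ satisfies $\ddot u_0=(x^2+n(n+1)/a^2)u_0$. As $a\to\infty$, we have $u_0e^{-xa}\to1$ and $\eta_0:=\dot u_0/u_0-x\to0$. Therefore

$$\int_a^\infty(\eta_0^2+2x\eta_0)-\eta_0(a)=\frac{n(n+1)}a .\tag{10}$$

Moreover, $\dot\eta_0<0$. Indeed, $\dot\eta_0\sim-(n+1)/a^2$ near zero, and the derivative of $u_0^2\dot\eta_0$ is $-2n(n+1)u_0^2/a^3\le0$.

Fix $\delta>0$. For $a>\delta$, put $\eta_\delta(a)=\eta_0(a-\delta)$ and

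$$F(a)=\ln\frac{e^{x\delta}u_0(a-\delta)}{u(a)} .$$

Then $\dot F=\eta_\delta-\eta$, $F(\delta+)=-\infty$ and $F(\infty)=0$. Suppose that $F$ takes a positive value. Then it attains a maximum $F_*>0$ at some $a_*$. By convexity,

$$\eta^2+2x\eta\ge\eta_\delta^2+2x\eta_\delta-2(x+\eta_\delta)\dot F .$$

Subtract (10) at $a-\delta$ from (9), and integrate by parts. For almost every $a>\delta$,

$$\begin{aligned}0&\ge\dot F(a)+2(x+\eta_\delta(a))F(a)+2\int_a^\infty\dot\eta_\delta F\\&\ge\dot F(a)+2(x+\eta_\delta(a))F(a)-2\eta_\delta(a)F_* .\end{aligned}$$

The last two terms together tend to $2xF_*>0$ as $a\to a_*$. So $\dot F<0$ almost everywhere near $a_*$, which contradicts maximality. Hence $F\le0$, and we let $\delta\to0$. ∎

**Proposition 7.** *If $R$ is critical, then $|T_R(z)|\le M_n(\Re(z))$ for $\Re(z)>0$.*

*Proof.* For $z=x>0$, combine (5), Lemma 6 and (1). For $z=x+j\omega$, apply this case to the critical function $e^{-j\omega}R(\,\cdot+j\omega)$. ∎

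## 4. Main Results

Section 4.1 solves the first problem of Section 2, and Section 4.2 solves the second. Sharpness in both is shown with the polynomials

$$\theta_n(z)=\sum_{k=0}^n\frac{(2n-k)!}{k!\,(n-k)!}z^k .$$

The quotient $\theta_n(z)/\theta_n(-z)$ is the diagonal Padé approximant of $e^z$.

### 4.1 Worst-Case Peak Gain and Guaranteed Robustness

**Theorem 8.** *Let $n\ge0$, $h>0$ and $\sigma_0<0$. Every $G\in\mathcal G_n(h,\sigma_0)$ satisfies*

$$|T(s)|\le M_n\big(h(\Re(s)-\sigma_0)\big),\qquad\Re(s)>\sigma_0 .\tag{11}$$

*Moreover,*

$$\sup_{G\in\mathcal G_n(h,\sigma_0)}\|T\|_\infty=M_n(\mu)=\frac{K_{n+1/2}(\mu/2)}{\pi I_{n+1/2}(\mu/2)} .$$

*The supremum is approached, as $\sigma_1\uparrow\sigma_0$, by the plants*

$$G(s)=-e^{h\sigma_1}\frac{\theta_n(h(s-\sigma_1))}{\theta_n(-h(s-\sigma_1))}.\tag{12}$$

*The resulting bound $\|G_{cl}\|_\infty\le1+M_n(\mu)$ is sharp for even $n$.*

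*Proof.* Define $R$ by (2). If $|R(\infty)|>1$, Rouché's theorem gives roots near the line $\Re(z)=\ln|R(\infty)|>0$. So $|R(\infty)|\le1$. Replacing $\sigma_0$ by $\sigma_0+\delta$ multiplies $R(\infty)$ by $e^{-h\delta}$. Since $M_n$ is continuous, we may assume that $|R(\infty)|<1$. By Lemma 1, the maximum principle in $\lambda$ and Proposition 7,

$$|T_R(z)|\le\max_{|\lambda|=1}|T_{R_\lambda}(z)|\le M_n(\Re(z)).$$

This proves (11).

For sharpness, let $p_n(t)=t^n(1-t)^n$ and $\Phi_n(z)=\int_0^1p_n(t)e^{-zt}dt$. For $\Re(z)>0$, the binomial theorem gives

$$\int_0^\infty p_ne^{-zt}dt=\frac{(-1)^nn!\,\theta_n(-z)}{z^{2n+1}},\qquad\int_1^\infty p_ne^{-zt}dt=\frac{(-1)^nn!\,\theta_n(z)e^{-z}}{z^{2n+1}}.$$

With $z=h(s-\sigma_1)$, the characteristic function $\theta_n(-z)-\theta_n(z)e^{-z}$ of (12) is therefore a multiple of $z^{2n+1}\Phi_n(z)$.

The function $\Phi_n(z)$ is a multiple of $e^{-z/2}z^{-n-1/2}I_{n+1/2}(z/2)$. Its zeros are imaginary because the zeros of the Bessel function $J_{n+1/2}$ are real (Olver et al. 2010, §10.21). So all characteristic roots lie on $\Re(s)=\sigma_1$, and (12) belongs to $\mathcal G_n(h,\sigma_0)$ when $\sigma_1<\sigma_0$. Finally,

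$$T(s)=-\frac{\int_1^\infty p_n(t)e^{-zt}dt}{\int_0^1p_n(t)e^{-zt}dt},\tag{13}$$

so $T(0)=(-1)^{n+1}M_n(|\sigma_1|h)$ by (1). ∎

**Corollary 9.** *Let $G\in\mathcal G_n(h,\sigma_0)$. The loop remains stable when $G$ is replaced by $(1+\Delta)G$, for every stable $\Delta$ with $\|\Delta\|_\infty<1/M_n(\mu)$. No larger radius is valid for the whole class, even for real constant $\Delta$.*

*Proof.* The perturbation multiplies the characteristic function by $1+\Delta T$. By Theorem 8, this factor is bounded away from zero in $\Re(s)\ge0$. For the plant (12), the constant $\Delta=-1/T(0)$ puts a root at the origin. ∎

For $n\ge1$ we also have the elementary bound

$$M_n(x)\le\frac{(2n)!\,(2n+1)!}{(n!)^2\,x^{2n+1}}\le\Big(\frac{3n}x\Big)^{2n+1}.\tag{14}$$

To see this, use $t(t-1)\le(t-\frac12)^2$ in the last numerator in (1) and integrate from $\frac12$. By symmetry about $t=\frac12$, the denominator is at least $e^{-x/2}(n!)^2/(2n+1)!$.

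### 4.2 Worst-Case Settling Time

The product $|\sigma_0|t_\varepsilon$ does not depend on the unit of time. In the proofs we therefore take $h=1$ and $\sigma_0=-\mu$.

We first bound the transient. The use of Hankel singular values to pass from frequency to time follows Boyd and Doyle (1987) and Glover, Curtain and Partington (1988).

**Proposition 10.** *Let $G\in\mathcal G_n(1,-\mu)$, $0<x<\mu$ and $\beta=\mu-x$. For every integer $k\ge0$ and $k\le t<k+1$,*

$$|y_e(t)|\le e^{-\beta k}\Big[\big(2n+1+\ln(1+1/\beta)\big)M_n(x)+\frac{4nk}x\Big].\tag{15}$$

*Proof.* As in Theorem 8, we may assume that $|R(\infty)|<1$. On $[k,k+1)$,

$$y(t)=\sum_{l=1}^k(-1)^{l-1}y_l(t-l),\tag{16}$$

where $y_l$ is the step response of $G^l$. By Lemma 1, the value $y_e(t)$ for the plant $e^{-\mu}R_\lambda(s+\mu)$ is analytic in $\lambda$ on the closed unit disc. It therefore suffices to treat critical $R$. Then $|T|\le M:=M_n(x)$ in $\Re(s)\ge-\beta$. We bound the mean and the variation of $y_e$ on $(k,k+1)$.

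For the mean, move the Laplace inversion contour across $s=0$:

$$\int_k^{k+1}y_e\,dt=\frac1{2\pi j}\int_{\Re(s)=-\beta}T(s)\frac{e^s-1}{s^2}e^{ks}ds .$$

On this line $|e^s-1|\le\min(|s|,2)$. So the modulus of the mean is at most

$$\frac{Me^{-\beta k}}{\pi}\big(1+\operatorname{arcsinh}(2/\beta)\big)\le Me^{-\beta k}\big(1+\ln(1+1/\beta)\big).\tag{17}$$

For the variation, put $g(t)=e^{\beta t}y'(t)$. Let $\mathcal H$ be the operator on $L^2(0,\frac12)$ with kernel $g(k+t+\tau)$. By (16), $g$ satisfies on $(k,k+1)$ a homogeneous linear differential equation with constant coefficients of order at most $nk$. So $\mathcal H$ has rank at most $nk$. The singular value expansion of the kernel and the Cauchy–Schwarz inequality give

$$\int_k^{k+1}|g|\,dt=2\int_0^{1/2}|g(k+2t)|\,dt\le2\|\mathcal H\|_1 .\tag{18}$$

In the sense of distributions, the kernel equals

$$\frac1{2\pi}\int_{\mathbb R}T_R(x+j\omega)\,e^{j\omega k}e^{j\omega t}e^{j\omega\tau}d\omega .$$

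Write $\mathcal H=\mathcal H_1+\mathcal H_2$ by splitting this integral into the set $X=\{\omega:\ln|R(x+j\omega)|>x/2\}$ and its complement. By (3),

$$\ln|R(x+j\omega)|\le\sum_{\Re(p_i)>0}\ln\Big|\frac{x+j\omega+\bar p_i}{x+j\omega-p_i}\Big| .$$

Each term is non-negative and has integral $2\pi\min(x,\Re(p_i))$. So $X$ has measure at most $4\pi n$. The operator $\mathcal H_1$ is an integral over $X$ of rank-one operators of norm at most $M/(4\pi)$. Hence $\|\mathcal H_1\|_1\le nM$.

Outside $X$ we have $|T_R|\le1/(e^{x/2}-1)\le2/x$. By Plancherel's theorem, $\mathcal H_2$ has operator norm at most $2/x$. Summing the first $nk$ singular values gives $\|\mathcal H\|_1\le nM+2nk/x$. By (18), the variation of $y_e$ on $(k,k+1)$ is at most $e^{-\beta k}(2nM+4nk/x)$. Adding (17) proves (15). ∎

**Theorem 11.** *For every $\varepsilon\in(0,1]$ there is a constant $A_0$, depending only on $\varepsilon$, with the following property. If $n\ge1$ and $A:=n/(|\sigma_0|h)\ge A_0$, then*

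$$\frac{(2n+1)\ln A}{|\sigma_0|}\le\sup_{G\in\mathcal G_n(h,\sigma_0)}t_\varepsilon(G)\le\frac{(2n+1)(\ln A+3\ln\ln A)}{|\sigma_0|}.$$

*If the supremum is restricted to plants with a pole at the origin, so that $T(0)=1$, it is still at least $(2n-1)\ln A/|\sigma_0|$.*

*Proof. Upper bound.* In (15), take $x=\mu/\ln A$. Put

$$B=3n/x=3A\ln A,\qquad\Theta=(2n+1)\ln(B\ln A).$$

For large $A$ we have $1/\beta\le2A/n$ and $\Theta/\beta=O(B)$, with an absolute constant. Let $k\ge\Theta/\beta$. Then $ke^{-\beta k}\le\Theta e^{-\Theta}/\beta$. By (14), the right-hand side of (15) is at most

$$\frac{2n+1+\ln(1+2A)}{(\ln A)^{2n+1}}+\frac{O(B^2)}{(B\ln A)^{2n+1}} .$$

This tends to zero as $A\to\infty$, uniformly in $n\ge1$. Hence, for large $A$,

$$\mu t_\varepsilon\le\mu\Theta/\beta+\mu=(2n+1)\big(\ln A+2\ln\ln A+O(1)\big),$$

which gives the upper bound.

*Lower bound.* We construct plants whose roots lie in $\Re(s)\le-\mu$. This suffices, since we can perform the construction with $\mu_1>\mu$ and let $\mu_1\downarrow\mu$.

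Suppose that $T$ has the form (13), with $z=s+\mu$ and with $p_n$ replaced by a polynomial $p$ that is positive on $(0,1)$. Clear the denominator and invert the Laplace transform. For $t\ge1$ this gives

$$\int_0^1p(\tau)e^{-\mu\tau}y_e(t-\tau)\,d\tau=\int_t^\infty p(\tau)e^{-\mu\tau}d\tau .\tag{19}$$

For the plant (12) with $\sigma_1=-\mu$, we have $p=p_n$, and $p_n\le4^{-n}$ on $[0,1]$. Hence, for every $t_0\ge0$,

$$\sup_{t_0\le t\le t_0+1}|y_e(t)|\ge(2t_0)^{2n}\,\frac{e^{-\mu(t_0+1)}}\mu .\tag{20}$$

Take $t_0=(2n+1)\ln A/\mu\ge2A\ln A$. The right-hand side is then at least $(4\ln A)^{2n}e^{-n/A}/n$, which exceeds $1$ for $A\ge e$. Thus $t_\varepsilon\ge t_0$.

*Integral action.* Let $p(t)=(\xi-t)p_{n-1}(t)$, where

$$\xi=\frac{\int_0^\infty t\,p_{n-1}(t)e^{-\mu t}dt}{\int_0^\infty p_{n-1}(t)e^{-\mu t}dt}.$$

On $[1,\infty)$ the weight $p_{n-1}e^{-\mu t}$ has constant sign. In the variable $t-1$, it is proportional to a mixture of gamma densities with rate $\mu$ and shapes $n,\dots,2n-1$. So the mean of $t$ for this part lies in $[1+A,1+2A]$. The absolute ratio of its mass to the mass on $[0,1]$ is

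$$M_{n-1}(\mu)\ge(2A)^{2n-2}e^{-n-n/A}A/n ,$$

as one sees by restricting the last numerator in (1) to $t\ge A+1$. This ratio tends to infinity with $A$, uniformly in $n$. For large $A$, the number $\xi$ is therefore well defined and $1\le\xi\le3A$.

Define

$$D(z)=z^{2n}\int_0^\infty p(t)e^{-zt}dt,\qquad N(z)=-z^{2n}\int_0^\infty p(t+1)e^{-zt}dt .$$

These are real polynomials with $\deg N\le\deg D=n$, and

$$D+Ne^{-z}=z^{2n}(\xi\Phi_{n-1}+\Phi_{n-1}').$$

The function $e^{z/2}\Phi_{n-1}(z)$ is even, of exponential type, and has only imaginary zeros. Its Hadamard product gives $\Re(\Phi_{n-1}'/\Phi_{n-1})>-\frac12$ in $\Re(z)>0$. So $D+Ne^{-z}$ has no zero there. By the choice of $\xi$, we have $D(\mu)=0$, and hence $N(\mu)\neq0$. The plant corresponding to $R=N/D$ therefore has a pole at $s=0$, and (19) applies.

Take $t_0=(2n-1)\ln A/\mu\ge A\ln A$. Since $p\le\xi4^{1-n}$ on $[0,1]$,

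$$\sup_{t_0\le t\le t_0+1}|y_e(t)|\ge\Big(\frac{t_0}\xi-1\Big)(2t_0)^{2n-2}\frac{e^{-\mu(t_0+1)}}\mu\ge\Big(\frac{\ln A}3-1\Big)\frac{(2\ln A)^{2n-2}e^{-n/A}}n .$$

This exceeds $1$ for large $A$, uniformly in $n$. Thus $t_\varepsilon\ge t_0$. ∎

## 5. Examples

The proof of Theorem 8 gives the closed form

$$M_n(\mu)=\frac{\theta_n(\mu)}{|\theta_n(-\mu)e^\mu-\theta_n(\mu)|}.$$

Table 1 lists some values. Their reciprocals are the guaranteed margins of Corollary 9.

**Table 1.** Worst-case peak $M_n(\mu)$, rounded.

| | $\mu=0.5$ | $\mu=1$ | $\mu=2$ | $\mu=4$ |
|---|---|---|---|---|
| $n=0$ | $1.54$ | $0.582$ | $0.157$ | $0.0187$ |
| $n=1$ | $92.9$ | $10.6$ | $1$ | $0.0521$ |
| $n=2$ | $2.27\cdot10^4$ | $679$ | $18.0$ | $0.313$ |
| $n=3$ | $1.28\cdot10^7$ | $9.70\cdot10^4$ | $676$ | $3.44$ |

The root location alone gives a useful margin only when $|\sigma_0|h$ is at least comparable to the order. For $n\ge1$, (14) gives $M_n(3n)\le1$. On the other hand, restricting the last numerator in (1) to $t\ge4n+1$ gives $M_n(n/2)\ge2\cdot5^n/n$.

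As a second example, take $h=1$ and

$$G(s)=e^{-0.1}\,\frac{s+2.1}{s-1.9},$$

which is (12) with $n=1$ and $\sigma_1=-0.1$. All characteristic roots lie on $\Re(s)=-0.1$, so the dominant pole approximation predicts a settling time of $40$. At $t_0=175$, the right-hand side of (20) exceeds $0.027$. The settling time for $\varepsilon=0.02$ is therefore at least $175$. Also $T(0)\approx1.2\cdot10^4$, so a gain reduction of less than $0.01\%$ moves a root to the origin. By Theorem 8, no first-order plant with this delay and with all roots in $\Re(s)\le-0.1$ has a larger peak.

## 6. Concluding Remarks

For a SISO loop with a positive delay and a proper plant of bounded order, relative stability implies a robustness margin and a settling time bound that do not depend on the plant coefficients. We found the margin exactly, and the worst-case settling time to leading order for large $n/(|\sigma_0|h)$. Any stronger conclusion from a relative stability analysis must use more information than $n$, $h$ and $\sigma_0$.

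The extremal plants are bi-proper and, for $n\geq1$, have poles to the right of the boundary. Our upper bounds also hold for strictly proper plants, for open-loop stable plants and for plants that are relatively stable on a whole delay interval. We have not determined the sharp bounds for these subclasses.

## References

Blondel, V. (1994), *Simultaneous Stabilization of Linear Systems*, Springer.

Boussaada, I., Mazanti, G., and Niculescu, S.-I. (2022a), "The generic multiplicity-induced-dominancy property from retarded to neutral delay-differential equations: when delay-systems characteristics meet the zeros of Kummer functions," *Comptes Rendus Mathématique*, 360; arXiv:2107.11363.

Boussaada, I., Mazanti, G., and Niculescu, S.-I. (2022b), "Padé approximation and hypergeometric functions: a missing link with the spectrum of delay-differential equations," *IFAC-PapersOnLine*, 55.

Boyd, S., and Doyle, J. (1987), "Comparison of peak and RMS gains for discrete-time systems," *Systems & Control Letters*, 9, 1–6.

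de Branges, L. (1968), *Hilbert Spaces of Entire Functions*, Prentice-Hall.

Erdélyi, T. (2016), "Inequalities for exponential sums," arXiv:1602.02315.

Fam, A.T. (1989), "The volume of the coefficient space stability domain of monic polynomials," *Proc. IEEE International Symposium on Circuits and Systems*.

Freudenberg, J.S., and Looze, D.P. (1987), "A sensitivity tradeoff for plants with time delay," *IEEE Transactions on Automatic Control*, 32, 99–104.

Glover, K., Curtain, R.F., and Partington, J.R. (1988), "Realisation and approximation of linear infinite-dimensional systems with error bounds," *SIAM Journal on Control and Optimization*, 26, 863–898.

Gulgonul, S. (2026), "Minimum settling-time PI control of pure delay processes under a hard non-overshoot constraint: exact boundary-contact characterization and the role of the MID point," arXiv:2606.15418.

Gumussoy, S. (2012), "Relative stability analysis of closed-loop SISO dead-time systems: non-imaginary axis case," *Transactions of the Institute of Measurement and Control*, 34, 411–421; arXiv:2003.08830.

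Gumussoy, S., Bouzidi, Y., and Quadrat, A. (2026), "Generalized crossing direction analysis for retarded delay systems: from the imaginary axis to arbitrary vertical lines," arXiv:2612.14223.

Killip, R., and Kozhan, R. (2017), "Matrix models and eigenvalue statistics for truncations of classical ensembles of random unitary matrices," *Communications in Mathematical Physics*, 349, 991–1027.

Michiels, W., and Niculescu, S.-I. (2014), *Stability, Control, and Computation for Time-Delay Systems: An Eigenvalue-Based Approach*, SIAM.

Mondié, S., and Kharitonov, V.L. (2005), "Exponential estimates for retarded time-delay systems: an LMI approach," *IEEE Transactions on Automatic Control*, 50, 268–273.

Olver, F.W.J., Lozier, D.W., Boisvert, R.F., and Clark, C.W. (eds.) (2010), *NIST Handbook of Mathematical Functions*, Cambridge University Press.

Sussmann, H.J., and Kokotović, P.V. (1991), "The peaking phenomenon and the global stabilization of nonlinear systems," *IEEE Transactions on Automatic Control*, 36, 424–440.

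Swanson, C.A. (1968), *Comparison and Oscillation Theory of Linear Differential Equations*, Academic Press.
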